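# The Maximal Convergence Order of First-Derivative Schemes on Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Chebyshev-type scheme and the two-step Newton-type scheme both reach order three with three evaluations. We ask which evaluations are best when every scheme may compete. Consider a deterministic scheme on an infinite-dimensional real Banach space, with or without memory, whose steps use fixed numbers of operator values and of first derivatives, $n$ in all. We prove that the order it can guarantee on analytic operators is at most $4^j$, $\frac{25}{16}4^j$ or $\frac52 4^j$, for $n=3j$, $3j+1$ or $3j+2$, respectively. These bounds are attained for $n=3,5,6$ and every $n\ge 8$. When the two kinds of evaluation cost the same, the best efficiency index is therefore $4^{1/3}$. Jarratt's correction of the Chebyshev-type scheme attains it, and no scheme with the evaluations of the two-step scheme does. In finite dimension $d$, a deterministic method can exceed this index by at most $O(4^{-d/3})$.

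## 1. Introduction

This paper determines how fast an iterative scheme can approach a solution $p$ of

$$G(x)=0,\tag{1}$$

where $G:D\subset B\to B$, $B$ is a real Banach space and $D$ is open. The zero $p$ is simple, that is, $G'(p)$ has a bounded inverse. With $u_n=G'(x_n)^{-1}G(x_n)$, the schemes of interest are the following.

**Chebyshev-Type Scheme** ($\alpha\neq0$):

$$y_n=x_n+\alpha u_n,\qquad J_n=\tfrac1\alpha G'(x_n)^{-1}\big(G'(y_n)-G'(x_n)\big),\qquad x_{n+1}=x_n-(I+\tfrac12J_n)u_n.\tag{2}$$

**Two-Step Newton-Type Scheme:**

$$y_n=x_n-u_n,\qquad x_{n+1}=y_n-G'(x_n)^{-1}G(y_n).\tag{3}$$

**Jarratt-Type Scheme** [2,3], with $y_n,J_n$ as in (2) for $\alpha=-\frac23$:

$$x_{n+1}=x_n-(I+\tfrac12J_n+\tfrac12J_n^2)u_n.\tag{4}$$

**Jarratt-Midpoint Scheme**, where $z_n$ is the right side of (4):

$$t_n=z_n-\big(3G'(y_n)-G'(x_n)\big)^{-1}G(z_n),\qquad x_{n+1}=z_n-G'(t_n)^{-1}G(z_n).\tag{5}$$

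Regmi, Argyros and George [1] compare (2) and (3) under common conditions on $G'$, and recommend (3). Their aim is to select a scheme in advance, without relying on test problems. A comparison of two formulas leaves open whether another formula makes better use of the same data. Scheme (2) uses one value and two derivatives, while (3) uses two values and one derivative. We compare all deterministic ways of using such evaluations.

For scalar equations the answer is known. Kung and Traub [4] reached order $2^{n-1}$ with $n$ evaluations and conjectured that no scheme without memory does better. Colbrook [5] proved this. Brent, Winograd and Wolfe [6] bounded the order of scalar processes with memory, and Woźniakowski [7] developed the order of information for operator equations. The Cordero–Torregrosa conjecture, which carries the bound $2^{n-1}$ over to systems, is treated in [8,9].

In a Banach space each evaluation can leave an error in an unexplored direction, which suggests a smaller bound. For example, let $B=\mathbb R^3$ and

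$$G_\pm(x,y,z)=\big(x,\ y+x^2,\ z\pm(x-t)(y+tx-t^2)\big).$$

These operators have the same value and derivative at $(t,0,0)$, and the same value at the Newton point $(0,t^2,0)$. Their zeros are $(0,0,\mp t^3)$. So these three evaluations cannot give a fourth order estimate uniformly in the operator, although they do for scalar equations.

We prove that in infinite dimension the true rate of growth is $4^{n/3}$, even when all earlier evaluations are remembered and the points are chosen freely. We also find the exact maximal order for every $n\ge8$. To our knowledge these upper bounds are new. Two ideas are borrowed: perturbing an operator without changing the observed data [5–7], and moving the solution in an unexplored direction [10]. The main new step is Lemma 2, which handles every placement of the derivative evaluations, including quadrature nodes and colliding points.

We write $U(x,r)$ for the open ball of radius $r$ about $x$. Section 2 contains the theorems and their proofs, and Section 3 gives examples.

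## 2. Ball Convergence and Maximal Order

We first introduce the parameters and the rules of the comparison. Put $\Gamma=[\frac{25}{16},\frac85]$ and

$$M(k,l)=\min_{\gamma\in\Gamma}\Big(\frac4{\gamma^2}\Big)^k\gamma^l=\begin{cases}4^k(5/8)^{2k-l},& l\le 2k,\\ 4^k(25/16)^{l-2k},& l\ge2k.\end{cases}\tag{6}$$

Since $4^{1/3}$ is interior to $\Gamma$, we have $M(k,l)\le4^{(k+l)/3}$, with equality exactly when $l=2k$.

A *method* makes evaluations at points $v_1,v_2,\dots\in D$. At a *value point* it receives $G(v_n)$. At a *derivative point* it receives the whole operator $G'(v_n)$. After $n$ evaluations it names an approximation $\hat p_n$ and chooses $v_{n+1}$ and its kind. These choices are arbitrary functions of all earlier answers. A method that stops is continued arbitrarily.

A *$(k,l)$-scheme* assigns a method to each starting point $x_0$. Its $j$th step makes $k$ value evaluations and $l$ derivative evaluations, in any order, and produces $x_j$. It may use memory. It has *order at least* $r>1$ on $G$ if there are $c_1,c_2>0$ such that, for all $x_0$ near $p$, it is well defined and

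$$\|x_j-p\|\le(c_1\|x_0-p\|)^{c_2r^j},\qquad j\ge1.\tag{7}$$

The usual estimate $\|x_{j+1}-p\|\le C\|x_j-p\|^r$ implies (7).

For the schemes that attain our bounds we use the conditions (A):

**(A1)** $p$ is a simple zero of $G$.

**(A2)** $G'''$ exists and is Lipschitz continuous near $p$.

The first theorem is known for (4) [2,3]. Scheme (5) appends the midpoint step of King and Werner [11,12]. We include the short proof for completeness.

**Theorem 1.** *Under (A) there are $R,C>0$ such that (4) and (5) are well defined and converge to $p$ from every $x_0\in U(p,R)$. They satisfy $\|x_{n+1}-p\|\le C\|x_n-p\|^r$ with $r=4$ and $r=10$, respectively.*

**Proof.** Put $e=x_n-p$, $u=u_n$ and $A_i=G'(x_n)^{-1}G^{(i)}(x_n)$. Expanding $G(p)=0$ at $x_n$ gives $u=e-\frac12A_2e^2+\frac16A_3e^3+O(\|e\|^4)$. Hence

$$e=u+\tfrac12A_2u^2+\tfrac12A_2(u,A_2u^2)-\tfrac16A_3u^3+O(\|e\|^4).$$

Also $J_n=A_2(u,\cdot)-\frac13A_3(u,u,\cdot)+O(\|e\|^3)$. Substitution in (4) gives $z_n-p=O(\|e\|^4)$.

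Since $y_n-p=e/3+O(\|e\|^2)$, we have $3G'(y_n)-G'(x_n)=2G'(p)+O(\|e\|^2)$. Thus $t_n=(z_n+p)/2+O(\|e\|^6)$. The midpoint rule then gives $G(z_n)=G'(t_n)(z_n-p)+O(\|e\|^{10})$. For small $R$ all the inverses exist and the errors decrease, so induction completes the proof. ∎

From now on $D=U(0,1)$ and $0<\delta\le\frac1{16}$. Let $\mathcal G_\delta$ consist of the analytic operators $G:D\to B$ with

$$\|(G-I)^{(r)}(x)\|\le2\delta\,r!\qquad(x\in D,\ r\ge0).$$

By the contraction principle each has exactly one zero $p$, and each satisfies (A). The main result follows.

**Theorem 2.** *Let $B$ be infinite-dimensional.*

1. *For every method there is $G\in\mathcal G_\delta$ such that, for all $n$,*
$$\|\hat p_n-p\|\ge\delta^{\,C\,M(k_n,l_n)}\ge\delta^{\,C\,4^{n/3}}.$$
*Here $k_n$ and $l_n$ count the values and derivatives among the first $n$ evaluations, and $C$ is an absolute constant.*
2. *If a $(k,l)$-scheme has order at least $r$ on every $G\in\mathcal G_\delta$, then $r\le M(k,l)$.*

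The proof needs three lemmas. Let $\mathcal A$ be the algebra of finite sums $h=\sum_\nu c_\nu\psi_{\nu,1}\cdots\psi_{\nu,m_\nu}$, where the $\psi$'s are linear functionals of norm at most one and $m_\nu\ge0$. Let $\|h\|_{\mathcal A}$ be the infimum of $\sum|c_\nu|2^{m_\nu}$ over all such representations. This norm is submultiplicative, and $\|1\|_{\mathcal A}=1$. Since $\binom mr\le2^m$,

$$\|h^{(r)}(x)\|\le r!\,\|h\|_{\mathcal A}\qquad(x\in D,\ r\ge0).\tag{8}$$

Let $N_n$ be the space of $h\in\mathcal A$ that the first $n$ evaluations cannot detect. This means that $h=0$ at the value points and $h'=0$ at the derivative points. Define

$$w_n=\inf\{\log\|h\|_{\mathcal A}:h\in N_n,\ h(p)=1\},\qquad\delta_n=100^{-n}\delta,\qquad\varepsilon_n=\log(96/\delta_n).$$

Then $w_0=0$ and $w_n\ge0$.

**Lemma 1.** *Suppose that after $n$ evaluations the method also names a closed hyperplane $\Pi_n$ through $v_{n+1}$ and $\hat p_n$. There are polynomial operators $G_n$, with zeros $p_n$, and a limit $G\in\mathcal G_\delta$, such that $G_n$ and $G$ give the same first $n$ answers, $w_n<\infty$, and*

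$$\operatorname{dist}(p,\Pi_n)\ge3e^{-w_n-\varepsilon_n},\qquad\|p_n-p\|\le576\,e^{-w_n-\varepsilon_n}.\tag{9}$$

*The affine function $\lambda_n$ with $\lambda_n=0$ on $\Pi_n$ and $\lambda_n(p)=1$ satisfies $\log\|\lambda_n\|_{\mathcal A}\le w_n+\varepsilon_n$. All this remains true if the choices made after $n$ evaluations may depend on $G_0,\dots,G_n$.*

**Proof.** Start with $G_0=I$. Given $G_n$, put

$$\sigma_n(x)=\sup\{|h(x)|:h\in N_n,\ \|h\|_{\mathcal A}\le1\},\qquad\rho_n=\sigma_n(p_n).$$

By (8), $\sigma_n$ is 1-Lipschitz on $D$. Choose $h_n\in N_n$ with $\|h_n\|_{\mathcal A}\le1$ and $h_n(p_n)\ge\rho_n/2$. Write $\Pi_n=\{\psi=c\}$ with $\|\psi\|=1$, and note that $|c|\le1$. Choose a unit vector $g_n$ with $|\psi(g_n)|\ge\frac12$ and $(\psi(p_n)-c)\psi(g_n)\le0$. Set

$$G_{n+1}=G_n+\delta_nh_ng_n,$$

and answer evaluation $n+1$ with $G_{n+1}$.

The corrections sum to a power series that converges normally on $U(0,2)$. By (8), all $G_n$ and their limit $G$ belong to $\mathcal G_\delta$, and $p_n\to p$. Since $h_j\in N_n$ for $j\ge n$, no answer is ever changed.

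Put $t=\delta_nh_n(p_n)$ and $\Delta=p_{n+1}-p_n$. From $G_{n+1}(p_n)=tg_n$ we get $\|\Delta+tg_n\|\le2\delta\|\Delta\|$. Hence $\|\Delta\|\le2t$ and $\|\Delta+tg_n\|\le t/4$. It follows that

$$\operatorname{dist}(p_{n+1},\Pi_n)\ge t/4\ge\delta_n\rho_n/8,\qquad\rho_{n+1}\le\sigma_n(p_{n+1})\le2\rho_n.$$

Therefore $\|p-p_{n+1}\|\le\sum_{j>n}2\delta_j\rho_j\le\delta_n\rho_n/16$ and $\|p-p_n\|\le3\delta_n\rho_n$. In particular $\rho_n/2\le\sigma_n(p)\le2\rho_n$. Since $\sigma_n(p)=e^{-w_n}$, this proves (9).

When $w_n$ is finite, the bound on $\lambda_n$ follows from $\|\psi-c\|_{\mathcal A}\le3$. Finiteness follows by induction, because $(\lambda_0\cdots\lambda_n)^2\in N_{n+1}$. ∎

It remains to bound $w_n$. In Lemmas 2 and 3 we assume that there are numbers $\eta_n\ge1$ and functions $\xi_{n+1}\in\mathcal A$, $n\ge0$, with

$$\xi_{n+1}(v_1)=\dots=\xi_{n+1}(v_{n+1})=0,\qquad\xi_{n+1}(p)=1,\qquad\log\|\xi_{n+1}\|_{\mathcal A}\le w_n+\eta_n.\tag{10}$$

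Let $\kappa_n$ be the infimum of $\log\|q\|_{\mathcal A}$ over the functions $q$ that equal $1$ at $p$ and vanish at the derivative points among $v_1,\dots,v_n$. The function $\xi_n$ is one of them, and $\xi_nq\in N_n$ for each of them. Thus

$$\kappa_n\le w_{n-1}+\eta_{n-1},\qquad w_n\le w_{n-1}+\eta_{n-1}+\kappa_n.\tag{11}$$

We summarize the past evaluations by one of three states. Put

$$(a_0,s_0)=(1,\tfrac12),\qquad(a_1,s_1)=(\tfrac54,1),\qquad(a_2,s_2)=(\tfrac43,1).$$

We say that *$S_i(T)$ holds at time $n$* if the following conditions are met.

**(S1)** There is $\xi\in\mathcal A$ vanishing at $v_1,\dots,v_n$, with $\xi(p)=1$ and $\log\|\xi\|_{\mathcal A}\le a_iT$.

**(S2)** There is $q\in\mathcal A$ vanishing at the derivative points among $v_1,\dots,v_n$, with $q(p)=1$ and $\log\|q\|_{\mathcal A}\le s_iT$.

**(S3)** If $i\ne0$, then $v_n$ is a value point, $q$ vanishes at all of $v_1,\dots,v_{n-1}$, and there is $Q\in N_{n-1}$ with $Q(p)=1$ and $\log\|Q\|_{\mathcal A}\le a_iT$.

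**Lemma 2.** *There is an absolute constant $C$ with the following property. Suppose that $S_i(T)$ holds at time $n$, and that $v_{n+1},\dots,v_{n+m}$ are derivative points, where $0\le m\le7$. Put $a=a_i$ and $E=\eta_n+\dots+\eta_{n+m}$. Then $w_{n+m}\le16aT+CE$. If $v_{n+m+1}$ is a value point, then $S_j(\tau T+CE)$ holds at time $n+m+1$ for one of the pairs $(j,\tau)$ in Table 1.*

**Table 1.** The possible pairs $(j,\tau)$.

| $m$ | $i=0$ | $i=1$ | $i=2$ |
|---|---|---|---|
| 0 | $(0,\frac32)$ | $(0,\frac94)$ | $(0,\frac73)$ |
| 1 | $(0,\frac52),(2,\frac32)$ | $(0,4),(2,\frac52)$ | $(0,4),(2,\frac52)$ |
| 2 | $(0,4),(1,\frac52)$ | $(0,\frac{25}4),(1,4),(2,\frac{63}{16})$ | $(0,\frac{19}3),(2,4)$ |
| 3 | $(0,6),(1,4)$ | $(0,\frac{35}4),(1,\frac{25}4)$ | $(0,\frac{28}3),(1,\frac{19}3),(2,6)$ |
| 4–7 | $(0,2m),(1,2m-2)$ | $(0,(2m+1)a),(1,(2m-1)a)$ | $(0,(2m+1)a),(1,(2m-1)a)$ |

**Proof.** Fix $i,m$ and write $s=s_i$. If no constant works, choose a counterexample for each $C=1,2,\dots$. In each of them put

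$$\zeta_\nu=(X_\nu,Y_\nu)=\big(q(v_{n+\nu}),\xi(v_{n+\nu})\big),\qquad0\le\nu\le m.$$

If $i\neq0$, also put $Z_\nu=Q(v_{n+\nu})$. Pass to a subsequence along which all these numbers converge in $[-\infty,\infty]$. Limits, boundedness and $O(\cdot)$ below refer to this subsequence.

Write $W_\nu=w_{n+\nu}$ and $K_\nu=\kappa_{n+\nu}$. Let $W\preceq\tau$ mean $W\le\tau T+O(E)$. We shall prove $W_m\preceq16a$ and, for one listed pair $(j,\tau)$,

$$W_m\preceq\tau,\ \ K_m\preceq\tau/2\quad(j=0),\qquad\qquad W_{m-1}\preceq\tau,\ \ W_m\preceq a_j\tau\quad(j\ne0).\tag{12}$$

This gives $S_j(\tau T+O(E))$, and hence a contradiction. Indeed, the new $\xi$ is $\xi_{n+m+1}$. For $j=0$ the new $q$ is a near minimizer for $\kappa_{n+m}$. For $j\neq0$ the new $q$ is $\xi_{n+m}$, and the new $Q$ is a near minimizer for $w_{n+m}$.

Give the variable $X$ weight $s$, and give $Y,Z$ weight $a$. Call a sequence of polynomials *admissible* if its degrees and coefficients are bounded and its values at $X=Y=Z=1$ eventually stay away from zero. Let $H(X,Y)$ be admissible with weighted degree at most $\tau$. Normalizing $H(q,\xi)$ at $p$ gives two rules.

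- If $H$ vanishes at $(0,0),\zeta_1,\dots,\zeta_\nu$, then $K_\nu\preceq\tau$.
- If $H$ lies in the ideal $(XY,Y^2)$ and $\nabla H$ vanishes at $\zeta_1,\dots,\zeta_\nu$, then $H(q,\xi)\in N_{n+\nu}$, so $W_\nu\preceq\tau$.

For $1\le\nu\le m$, say that $\zeta_\nu$ has type 1 if $X_\nu\not\to1$, type 2 if $X_\nu\to1$ and $Y_\nu\not\to1$, and type 3 if $\zeta_\nu\to(1,1)$. Let $n_1,n_2,n_3$ count the types. The estimates of Steps 1–3 also apply to every initial segment of the points.

*Step 1: $n_3=0$.* For points of types 1 and 2, respectively, put

$$L_\nu=\frac{X-X_\nu}{1-X_\nu},\qquad\qquad L_\nu=\frac{X_\nu Y-Y_\nu X}{X_\nu-Y_\nu}.\tag{13}$$

These polynomials have bounded coefficients, vanish at $\zeta_\nu$ and equal $1$ at $(1,1)$. The second also vanishes at the origin. Let $L$ be the product of all the $L_\nu$. Put $\chi=1$ if $n_2=0$, and $\chi=0$ otherwise. The polynomials $X^\chi L$ and $X^\chi YL^2$ give

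$$K_m\preceq(n_1+\chi)s+n_2a,\qquad W_m\preceq(2n_1+\chi)s+(2n_2+1)a.\tag{14}$$

*Step 2: $n_3\ge1$.* Define $L$ as before and put $f=YL^2$. Products in this step run over the points of type 3, at which $f(\zeta_\nu)\to1$. Define a polynomial $R_0$ by

$$fR_0=1-\prod\big(1-f/f(\zeta_\nu)\big)^2.$$

Its coefficients are bounded, and $fR_0$ has value $1$ and zero gradient at each point of type 3.

Every monomial of total degree at least $2n_3$ is the only top-degree term of a product of factors $X-X_\nu$ and $Y-Y_\nu$, taken from points of type 3, with at least two factors for each such point. Subtracting multiples of these products reduces $R_0$ to a polynomial $R$ of total degree at most $2n_3-1$. The coefficients stay bounded, and the values and gradients at the points of type 3 do not change. Put

$$H=f\cdot\Big(R-\chi R(0,0)\prod(1-X/X_\nu)^2\Big).$$

Then $H\in(XY,Y^2)$, and $\nabla H$ vanishes at $\zeta_1,\dots,\zeta_m$. Also $H(1,1)\to1$, because $H=1$ at a point that tends to $(1,1)$. Thus

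$$W_m\preceq\max\{2ma-2n_1(a-s),\ a+2ms\}.\tag{15}$$

Estimates (14) and (15) already give $W_m\preceq(2m+2)a\le16a$.

*Step 3: $n_1=0$ and $m\ge2$.* We show that one of the following holds:

$$\begin{aligned}&\text{(i)}&&W_{m-1}\preceq\max\{ma,\ a+2(m-1)s\};\\&\text{(ii)}&&W_m\preceq\max\{(2m-1)a,\ a+2ms\};\\&\text{(iii)}&&n_3=0\ \text{ and }\ W_m\preceq\max\{2ma,\ a+2ms\}.\end{aligned}\tag{16}$$

Suppose that $P(Y)$ is admissible, $P(0)=0$, and $P'$ vanishes at $Y_1,\dots,Y_r$, where $1\le r\le m$. Since $X_1,\dots,X_r\to1$, the polynomial

$$P(Y)-P'(0)\,Y\prod_{\nu=1}^r(1-X/X_\nu)^2$$

is admissible. It gives $W_r\preceq\max\{a\deg P,\ a+2rs\}$.

It remains to choose $P'$ with $\int_0^1P'\not\to0$. Put $\ell_\nu=(Y-Y_\nu)/(1+|Y_\nu|)$ and $\pi=\ell_1\cdots\ell_{m-1}$. These converge to nonzero polynomials.

- If $\int_0^1\pi\not\to0$, take $P'=\pi$. This gives (i).
- If $\int_0^1\pi\to0$ and $Y_m$ is bounded, take $P'=\pi\cdot(\pi-\pi(Y_m))$. Its integral tends to $\lim\int_0^1\pi^2>0$. This gives (ii).
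- If $|Y_m|\to\infty$ and $n_3=0$, take $P'=\pi^2\ell_m$. Since $\ell_m\to\pm1$, this gives (iii).
- If $|Y_m|\to\infty$ and $Y_\nu\to1$ for some $\nu<m$, take $P'=\pi^2\ell_m/\ell_\nu$. Its limit has one sign on $[0,1]$. This gives (ii).

*Step 4: $i\ne0$ and $m\ge1$.* We show that

$$W_1\preceq4,\qquad\text{and}\qquad W_1\preceq3a\ \text{ unless }\zeta_1\to(\tfrac23,\tfrac23).\tag{17}$$

If $Y_1\not\to\frac23$, use $Y^2(2Y-3Y_1)/(2-3Y_1)$. If $Y_1\to\frac23$ and $X_1\not\to\frac23$, use $YL_1^2$, with the second formula in (13). Both have weighted degree at most $3a\le4$.

Now let $\zeta_1\to(\frac23,\frac23)$, the position used by Jarratt's scheme. Put $z=(X_1,Y_1,Z_1)$. For a polynomial $f(X,Y,Z)$ define

$$H_f=f-(Y/Y_1)^2\,\nabla f(z)\cdot\big((X,Y,Z)-z\big).$$

Then $\nabla H_f(z)=0$ and $Y^2$ divides $H_f-f$. So $f(q,\xi,Q)\in N_n$ implies $H_f(q,\xi,Q)\in N_{n+1}$. By (S3), each $f$ below has this property.

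| Case | $f$ | $H_f(1,1,1)$ |
|---|---|---|
| $X_0\to0$ | $X^3(X-X_0)$ | $\frac19+o(1)$ |
| $X_0\not\to0$, $Z_1\not\to\frac59$ | $Z(1-X^2/X_0^2)$ | $\frac14(9Z_1-5)+o(1+\lvert Z_1\rvert)$ |
| $Z_1\to\frac59$, $Z_0$ bounded | $Z(Z-Z_0)$ | $-\frac19+o(1)$ |
| $Z_1\to\frac59$, $\lvert Z_0\rvert\to\infty$ | $Z^2(1-Z/Z_0)$ | $-\frac19+o(1)$ |

In each case $H_f$ has weighted degree at most $4$. It is admissible, after division by $1+|Z_1|$ in the second case. This proves (17).

*Step 5: the column $i=0$.* By (14), $W_0\preceq\frac32$ and $K_0\preceq\frac12$. Also $K_m\preceq m$ when $m\ge1$ and $n_3=0$.

For $m=1$, either $n_3=0$ and $W_1\preceq\frac52$ by (11), or $W_1\preceq2$ by (15).

For $m\ge2$, either $W_m\preceq2m$ and $K_m\preceq m$, or $W_m\preceq2m-1$. If $n_1\ge1$, this follows from (14) and (15). If $n_1=0$, it follows from (16), with (11) in case (i). In particular $W_m\preceq2m$ always. These estimates give (12) for the whole column.

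*Step 6: the columns $i=1,2$.* Here $s=1$ and $\frac54\le a\le\frac43$. First,

$$W_0\preceq a+1,\qquad W_1\preceq4,\qquad W_2\preceq a+5,\qquad W_\nu\preceq(2\nu+1)a\quad(\nu\ge3).\tag{18}$$

Moreover $W_2\preceq6$ if neither $\zeta_1$ nor $\zeta_2$ has type 1. These claims follow from (14), (15) and (17), except for the bound on $W_2$ when both points have type 2. In that case (16) gives either $W_2\preceq a+4$ or $W_1\preceq a+2$. In the latter event, (11) and $K_2\preceq2a$ give $W_2\preceq3a+2\le6$.

If $n_3=0$, then $K_m\preceq\max\{ma,m+1\}$, which is at most half the bound in (18). This gives the pairs with $j=0$.

Let $n_3\ge1$. By (15), $W_m\preceq a+2m$ for $m=1,2$, and $W_m\preceq2ma$ for $m\ge3$. Together with (18), this gives a listed pair with $j\neq0$, apart from two cases.

- *$i=1$, $m=2$.* Here $W_2\preceq\frac{21}4$. If $\zeta_1\not\to(\frac23,\frac23)$, then $W_1\preceq\frac{15}4$, which gives $(2,\frac{63}{16})$. Otherwise $\zeta_2\to(1,1)$, and we use $\int_0^Yt(t-Y_1)(t-Y_2)\,dt$. Its value at $1$ tends to $\frac1{36}$. Hence $W_2\preceq4a=5$, which gives $(1,4)$.
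- *$i=2$, $m=3$.* If $n_1\ge1$, then $W_3\preceq\frac{22}3$ by (15), which gives $(1,\frac{19}3)$. If $n_1=0$, then $W_2\preceq6$ and $W_3\preceq8$, which gives $(2,6)$. ∎

For $\gamma\in\Gamma$ put $\Lambda(i,n)=(4/\gamma^2)^k\gamma^l$, where $k$ and $l$ count the values and derivatives among evaluations $i+1,\dots,n$.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for $\gamma\in\Gamma$ and $0\le i\le n$,*

$$w_n+\eta_n\le C_1\Big(\Lambda(i,n)w_i+\sum_{j=i}^n\Lambda(j,n)\eta_j\Big).\tag{19}$$

**Proof.** Assign to the state $S_j(T)$ the size $\varphi_jT$, where

$$\varphi_0=1,\qquad\varphi_1=\gamma,\qquad\varphi_2=\max\{\gamma,\tfrac{19}{12}\}.$$

A block of $m$ derivatives followed by one value contributes the factor $F_m=4\gamma^{m-2}$ to $\Lambda$. Every pair $(j,\tau)$ in row $m$ and column $c$ of Table 1 satisfies

$$\varphi_j\tau\le F_m\varphi_c.\tag{20}$$

This is read off from $\gamma F_m=F_{m+1}$, $\gamma\le\varphi_2\le\frac85$, $\frac{63}{16}\cdot\frac{19}{12}<\frac{25}4$ and

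$$F_0\ge\tfrac{25}{16},\quad F_1\ge\tfrac52,\quad F_2=4,\quad F_3\ge\tfrac{25}4,\quad F_m\ge\tfrac43(2m-1)\ \ (m\ge4).$$

We may assume $n>i$. At time $i+1$ the state $S_0(2w_i+2\eta_i)$ holds, with $q=\xi=\xi_{i+1}$. Cut the later evaluations into blocks. A block consists either of at most seven derivatives followed by a value, or of eight derivatives.

By Lemma 2 and (20), a block of the first kind multiplies the size by at most its factor in $\Lambda$, and adds $O(E)$.

For a block of the second kind, beginning in state $S_c(T)$ at time $t$, apply Lemma 2 with $m=7$ and take $q=\xi=\xi_{t+8}$. This gives $S_0(32a_cT+O(E))$. Since $32a_c\le\gamma^8\varphi_c$, the same conclusion holds.

Iterate over the complete blocks up to time $n$. At most seven derivatives remain, and the first assertion of Lemma 2 applies to them. This yields (19). ∎

**Proof of Theorem 2.** Since $B$ is infinite-dimensional, we can choose $\Pi_n$ through all of $v_1,\dots,v_{n+1},\hat p_n$. Lemma 1 gives (10) with $\xi_{n+1}=\lambda_n$ and $\eta_n=\varepsilon_n$. Put $b_n=w_n+\varepsilon_n$. For $j\ge i$ we have $\Lambda(i,j)\ge(3/2)^{j-i}$ and $\varepsilon_j\le(1+5(j-i))\varepsilon_i$. So (19) gives

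$$b_n\le C_2\,\Lambda(i,n)\,b_i\qquad(i\le n,\ \gamma\in\Gamma),\tag{21}$$

with $C_2$ absolute. By (9), $\|\hat p_n-p\|\ge e^{-b_n}$. Also $b_0=\log(96/\delta)\le3\log(1/\delta)$. Taking $i=0$ and minimizing over $\gamma$ proves the first assertion.

For the second assertion, apply the same construction to successive runs of the scheme. Run $j$ begins at some time $i=i_j$, starts from $x_0=p_i$, and makes $j$ steps. It ends at some time $n$, when we set $\hat p_n=x_j$. It is stopped early if the scheme breaks down. One arbitrary evaluation separates consecutive runs. The last sentence of Lemma 1 permits these choices.

Each run is a run on the final operator $G$. Since $p_{i_j}\to p$, run $j$ is complete and satisfies (7) for all large $j$. By (9) and (21),

$$c_2r^j\big(b_i-\log(576c_1)\big)\le b_n\le C_2M(k,l)^jb_i.$$

As $j\to\infty$ we have $b_{i_j}\to\infty$. Hence $r\le M(k,l)$. ∎

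The bound matches Theorem 1. By the *maximal order* of a family of schemes we mean the supremum of the orders that one of its members has on every analytic operator with a simple zero.

**Theorem 3.** *Let $B$ be infinite-dimensional. For $k\ge1$ and $3k/2\le l\le2k$, the maximal order of $(k,l)$-schemes is exactly $4^{2l-3k}\,10^{2k-l}$. Among all $(k,l)$-schemes with $k+l=n$, the maximal order is at most*

$$4^j\quad(n=3j),\qquad\tfrac{25}{16}\,4^j\quad(n=3j+1),\qquad\tfrac52\,4^j\quad(n=3j+2),\tag{22}$$

*with equality for $n=3,5,6$ and all $n\ge8$. In all these cases of equality, a scheme without memory attains the maximum.*

**Proof.** Compose $2l-3k$ steps of (4) with $2k-l$ steps of (5). This uses $k$ values and $l$ derivatives. By Theorem 1 it has order at least $4^{2l-3k}10^{2k-l}=M(k,l)$, and Theorem 2 gives the reverse inequality.

For fixed $n$, formula (6) shows that $M(k,n-k)$ increases for $k\le n/3$ and decreases for $k\ge n/3$. Evaluating it at the two nearest integers gives (22). Each listed $n$ has the form $3i+5t$ with $i\ge0$ and $t\in\{0,1,2\}$. The corresponding composition has order $4^i10^t$, which equals (22). ∎

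In finite dimension a method can eventually explore every direction. The resulting gain is exponentially small in the dimension.

**Theorem 4.** *There are absolute constants $C,C_0$ with the following property. Let $\dim B=d$, where $2\le d<\infty$, and put $\beta_d=4^{1/3}+C_04^{-d/3}$. For every method there is $G\in\mathcal G_\delta$ with $\|\hat p_n-p\|\ge\delta^{\,C\beta_d^{\,n}}$ for all $n$.*

**Proof.** Choose $\Pi_n$ through $\hat p_n$ and the last $d-1$ of the points $v_1,\dots,v_{n+1}$, or all of them if there are fewer. Apply Lemma 1. Put $\xi_{n+1}=\lambda_n\xi_{n+2-d}$, with $\xi_j=1$ for $j\le0$. Then (10) holds with

$$\eta_n=\varepsilon_n+b_{n+1-d},\qquad\text{where }\ b_n=w_n+\eta_n\ \text{ and }\ b_j=0\ \ (j<0).$$

Let $\beta=4^{1/3}$. Lemma 3, with $\gamma=\beta$ and $i=0$, gives

$$b_n\le C_3\beta^n\log(1/\delta)+C_1\sum_{j=0}^n\beta^{n-j}b_{j+1-d},$$

with $C_3$ absolute. Take $\beta_d=\beta+2C_1\beta^{2-d}$. Then

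$$C_1\sum_{j=0}^n\beta^{n-j}\beta_d^{\,j+1-d}\le\frac{C_1\beta_d^{\,n+2-d}}{\beta_d-\beta}\le\tfrac12\beta_d^{\,n}.$$

Induction gives $b_n\le2C_3\beta_d^{\,n}\log(1/\delta)$, and (9) finishes the proof. ∎

**Remark 1.**

1. The efficiency index of a scheme with order $r$ and $n$ evaluations is $r^{1/n}$. In infinite dimension its largest value is $4^{1/3}=1.587\ldots$, and reaching it requires $l=2k$. The first assertion of Theorem 2 shows that varying the evaluations adaptively cannot raise it.
2. Suppose that a derivative costs $c$ values, with $0.91\le c\le1.05$. Then $\gamma=4^{c/(1+2c)}$ lies in $\Gamma$, so $M(k,l)\le4^{(k+cl)/(1+2c)}$. Scheme (4) is therefore still optimal. We do not determine the best scheme for other costs.
3. The operators in $\mathcal G_\delta$ have Lipschitz derivatives, so the upper bounds on the order also hold under Lipschitz conditions of the kind used in [1]. Attaining them uses (A2).
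4. Linear algebra is free in our model. Scheme (4) needs only one inverse per step, as do (2) and (3). Randomized methods and evaluations of higher derivatives are not covered.

## 3. Numerical Examples

**Example 1.** Let $B=\mathbb R^4$ and $G(x,y,z,w)=(x,\ y+x^2,\ z+xy,\ w+xz)$. Then $p=0$. From $x_0=(t,0,0,0)$ we obtain

$$u_0=(t,-t^2,t^3,-t^4),\qquad\tfrac12J_0u_0=(0,t^2,-2t^3,3t^4),\qquad\tfrac12J_0^2u_0=(0,0,t^3,-3t^4).$$

Schemes (2) and (3) both give $x_1=(0,0,t^3,-2t^4)$, so this test does not separate them. Scheme (4) gives $x_1=(0,0,0,t^4)$.

**Example 2.** Let $B=C[0,1]$. Theorem 2 does separate the evaluations used by (2) and (3), as Table 2 shows.

**Table 2.** Comparison of the evaluations of schemes (2)–(5).

| Scheme | Values | Derivatives | Order | Bound for all schemes with these evaluations |
|---|---|---|---|---|
| (2) | 1 | 2 | 3 | $4$ |
| (3) | 2 | 1 | 3 | $125/32<4$ |
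| (4) | 1 | 2 | 4 | $4$ |
| (5) | 2 | 3 | 10 | $10$ |

**Example 3.** Table 3 compares the maximal order on $C[0,1]$ with the scalar maximum without memory. For $n=4$ and $n=7$ our bounds leave a small gap. The lower values come from the point $2t_n-z_n$, which has sixth order error by the proof of Theorem 1, and from its composition with (4).

**Table 3.** Maximal order with $n$ evaluations per step.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mathbb R$ | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 | 2048 |
| $C[0,1]$ | 4 | 6 to 6.25 | 10 | 16 | 24 to 25 | 40 | 64 | 100 | 160 | 256 |

## 4. Conclusions

For analytic equations on an infinite-dimensional real Banach space, we compared all deterministic schemes that use fixed numbers of values and first derivatives per step. The maximal order is now known for every total of at least eight evaluations, and at these totals memory does not increase it. When values and derivatives cost the same, the best efficiency index is $4^{1/3}$. The evaluations of the Chebyshev-type scheme reach this index with $\alpha=-\frac23$ and one additional term. Those of the two-step Newton-type scheme cannot reach it under any formula.
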